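# Tight Worst-Case Bounds on the Number of Gene Trees Needed for Species Tree Estimation under Gene Duplication and Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Species trees are often estimated from gene families shaped by gene duplication and loss (GDL). Legried, Molloy, Warnow and Roch proved that ASTRAL-multi is statistically consistent under the birth-death model of GDL, which leaves open how much data is required. We answer this question for constant rates and error-free unrooted gene tree topologies, in the worst case over ultrametric $n$-species trees of a given height with arbitrarily short branches. Let $p\le 0.99$ be the probability that a family survives in a given species, let $g$ be its mean copy number there given survival, and let $\kappa=\min\{g,1/p\}$. For error probability $\delta\le\min\{1/10,1/n\}$, we prove that $\Theta(\kappa p^{-4}\log(n/\delta))$ families, counting extinct ones, are necessary and sufficient. When the duplication rate is at least the loss rate, this is $\Theta(p^{-5}\log(n/\delta))$, and it holds for all $\delta\le1/10$. The lower bound applies to *every* estimator, and is attained by a polynomial-time algorithm that is given $g$. In contrast, with equal rates and four species, exact ASTRAL-multi needs $\Theta(p^{-6})$ families for error probability $1/10$.

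**Keywords:** Species trees · gene duplication and loss · sample complexity · minimax lower bounds · ASTRAL.

## 1 Introduction

Gene trees differ from the species tree for several reasons, including incomplete lineage sorting (ILS) and gene duplication and loss (GDL). A statistically consistent method overcomes this discordance eventually. To judge whether it can be improved, one must also know how many genes it needs, and how many any method would need.

For ILS these questions are well studied. Shekhar, Roch and Mirarab [15] showed that exact ASTRAL needs order $f^{-2}\log n$ gene trees, where $f$ is the shortest branch length and $n$ is the number of species. Mossel and Roch [12] proved information-theoretic lower bounds on the number of loci when sequences are short.

Less is known for GDL. Legried, Molloy, Warnow and Roch [10] proved that the unrooted species tree is identifiable under the birth-death model of [2], and that ASTRAL-multi and ASTRAL/ONE are consistent. These results were extended to a model that includes ILS [11,7]. The closest work to ours is that of Hill, Legried and Roch [7]. In that joint model, with duplication rate $\lambda$, loss rate $\mu\neq\lambda$ and tree height $\Delta$, they showed that ASTRAL/ONE has error probability at most $\delta$ given

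$$O\Big(f^{-2}\,e^{K|\lambda-\mu|\Delta}\,\big(1-\min\{\lambda/\mu,\mu/\lambda\}\big)^{-K}\log(n/\delta)\Big)$$

gene trees, for a universal constant $K$. We know of no earlier lower bound showing what dependence on the rates is unavoidable for all estimators.

In this paper, we prove such a bound (Section 3.2) and give an algorithm that attains it (Section 3.3). We work in the model of [10], without ILS, with constant rates and true gene tree topologies. We take the worst case over ultrametric trees of height $\Delta$. If $\delta\le1/10$ and a family survives in a given species with probability at most $0.99$, the optimal number of families is as follows, up to universal constants.

| Regime | Necessary and sufficient |
|---|---|
| $\lambda=\mu$ | $(1+\lambda\Delta)^5\log(n/\delta)$ |
| $(\lambda-\mu)\Delta\ge1$ | $(1-\mu/\lambda)^{-5}\log(n/\delta)$ |
| $(\mu-\lambda)\Delta\ge1$ and $\delta\le1/n$ | $(1-\lambda/\mu)^{-5}e^{4(\mu-\lambda)\Delta}\log(n/\delta)$ |

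We then show that exact ASTRAL-multi is not optimal (Section 3.4). For four species, $\delta=1/10$ and $\lambda=\mu$, it needs order $(1+\lambda\Delta)^6$ families. Our algorithm removes the extra factor by using quartets with a repeated species, which have no effect on the tree that ASTRAL-multi selects. Section 4 discusses limitations and open questions.

## 2 Species tree estimation from gene families

The input consists of $k$ unrooted gene tree topologies, one per family. Each leaf is a gene copy labeled by its species. Labels may be repeated or absent, and a family that has died out contributes an empty tree. The goal is to recover the unrooted topology of the species tree $T$. We write $AB|CD$ for an unrooted quartet and $AB|C$ for a rooted triple.

**Quartet counts.** Let $W,X,Y,Z$ be species, *not necessarily distinct*. In a gene tree, let $\mathcal N_{WX|YZ}$ count the ordered 4-tuples of distinct leaves, from these species in this order, whose induced quartet separates the first two from the last two.

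**ASTRAL.** In exact mode, ASTRAL-multi [13] returns a species tree that agrees with the largest number of 4-tuples of gene copies. Tuples from fewer than four species contribute equally to all candidates [13,10]. On four species, the method therefore selects the largest of the totals of $\mathcal N_{AB|CD}$, $\mathcal N_{AC|BD}$ and $\mathcal N_{AD|BC}$. ASTRAL/ONE does the same after keeping one random copy per species in each family. Ties are broken at random.

## 3 Theoretical results

We first describe the model, then prove the lower and upper bounds, and finally compare them with ASTRAL-multi. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal positive constants.

### 3.1 Gene duplication and loss model

The species tree $T$ is rooted and binary, with its root at time $0$ and all $n\ge4$ leaves at time $\Delta$. A family starts from one copy at the root. Each copy independently duplicates at rate $\lambda$ and is lost at rate $\mu$. At a speciation, each copy is passed to both child edges. The gene tree is the genealogy of the copies at the leaves, and families are independent.

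Let $k^*(n,\delta)$ be the least $k$ for which some estimator is correct with probability at least $1-\delta$ on every such $T$. The estimator may be randomized and may know $\lambda,\mu,\Delta$.

**Birth-death facts.** Put $r=\lambda-\mu$. Let $N_t$ be the number of descendants of one copy after time $t$ along a path of $T$. Write $m(t)=\mathbf E N_t=e^{rt}$, $p(t)=\mathbf P[N_t>0]$ and $g(t)=m(t)/p(t)$. We use the following standard facts [8,9].

**(F1)** Given $N_t>0$, the variable $N_t$ is geometric on $\{1,2,\dots\}$ with mean $g(t)$, and

$$g(t)=1+\lambda\int_0^te^{rv}dv,\qquad \frac1{p(t)}=1+\mu\int_0^te^{-rv}dv .$$

Hence the $i$th factorial moment of $N_t$ is $i!\,m(t)(g(t)-1)^{i-1}$.

**(F2)** Keep each copy at time $t$ independently with probability $\rho$. Given that the number kept is positive, it is geometric with mean $1+\rho(g(t)-1)$.

**(F3)** Given that $j\geq1$ copies are kept, their genealogy has the Yule–Harding law. That is, if the children of each vertex are ordered at random, an ordered tree has probability $\prod_v(j_v-1)^{-1}$. The product is over internal vertices, and $j_v$ is the number of leaves below $v$.

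Our bounds are stated in terms of

$$p=p(\Delta),\qquad g=g(\Delta),\qquad \kappa=\min\{g,1/p\}=1+\min\{\lambda,\mu\}\int_0^\Delta e^{-|r|v}dv. \tag{1}$$

Since $pg=e^{r\Delta}$, we have $\kappa=1/p$ if $\lambda\ge\mu$, and $\kappa=g$ if $\lambda\le\mu$.

**Edges of length zero.** In lower bounds we may use binary trees with zero-length edges. Moving internal vertices by at most $\varepsilon$ makes all edges positive. The two processes can then be coupled to agree unless an event occurs on the added or removed segments. For fixed $k$, this has probability tending to $0$ with $\varepsilon$.

### 3.2 A lower bound for all estimators

We start with the idea, for $\lambda=\mu$ and small $p$. Suppose that $A,B,C$ separate in rapid succession at time $\Delta/2$.

- The order of the two speciations matters only if a single copy present at that time survives in all three species. This has probability of order $p^3$.
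- Three different copies, each surviving in one species, can produce the same topology. This has probability of order $p$, because a family that reaches time $\Delta/2$ has about $1/p$ copies there.

Detecting an excess of $p^3$ over a background of $p$ should take $p/(p^3)^2=p^{-5}$ samples. The proof shows that no other feature of the topology does better, by turning every informative history into an uninformative one with the same outcome.

**Theorem 1 (Lower bound).** *If $p\le0.99$ and $\delta\le1/10$, then*

$$k^*(n,\delta)\gtrsim \kappa p^{-4}\big(\log(1/\delta)+\kappa p\log n\big).$$

*Proof.* A *gadget* is an edge from time $0$ to time $t$, followed by a rooted triple on $A,B,C$ whose internal edge has length zero. The triple is either $\sigma=AB|C$ or $\sigma'=AC|B$. Put $u=p(\Delta-t)$ and $\pi=1-(1-u)^3$.

The *type* of a copy at time $t$ is the set of species in which it has descendants. A copy is *visible* if its type is nonempty, and *full* if its type is $\{A,B,C\}$. Let $M$ be the number of visible copies, and let $\mathcal F$ be the event that some copy is full.

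The *history* $h$ is the randomly ordered genealogy of the visible copies, together with their types. Its law is the same under $\sigma$ and $\sigma'$. Given the genealogy, types are independent, and type $S$ has probability $u^{|S|}(1-u)^{3-|S|}/\pi$.

The *skeleton* $\tau_\sigma(h)$ is obtained by replacing each leaf of $h$ with the restriction of $\sigma$ to its type, and forgetting the order of children. It is a rooted tree with species labels on its $|\tau|\le3M$ leaves. The gadget's gene tree arises by replacing these leaves with independent single-species subtrees, whose law does not depend on the triple. We may therefore assume that the estimator sees the skeleton.

Let $P_\sigma$ be the law of the skeleton, and define

$$d_\ell=\sum_{|\tau|\ge\ell}\Big(\sqrt{P_\sigma(\tau)}-\sqrt{P_{\sigma'}(\tau)}\Big)^2 .$$

Outside $\mathcal F$ the two skeletons coincide. Thus $d_3$ is the full squared Hellinger distance between the two laws, and $d_3\le2\mathbf P[\mathcal F]\le2p\le1.98$.

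**Lemma 1.** *There is a choice of $t$ for which $d_3\lesssim p^3/\kappa^2$ and $d_4\lesssim p^4/\kappa$.*

*Proof.* If $\kappa<6$, take $t=0$. Then $d_3=2p^3$ and $d_4=0$.

Otherwise take $t=\frac12\min\{\Delta,1/|r|\}$, so that $m(t)\asymp1$ and $g(t)-1\asymp\lambda t$. The integral in (1) lies in $[2t/e,2t]$, and $0\le\lambda t-\min\{\lambda,\mu\}t\le1/2$. Hence $g(t)-1\asymp\kappa$. Also

$$\int_{\Delta-t}^\Delta e^{-rv}dv\le e^{1/2}\int_0^{\Delta-t}e^{-rv}dv,$$

so (F1) gives $u\le3p\le3/\kappa\le1/2$.

By (F2), $\mathbf P[M=j+1]=\theta\,\mathbf P[M=j]$ for $j\ge1$, where

$$\theta=\frac y{1+y},\qquad y=\pi\,(g(t)-1)\lesssim\kappa p\le1 .$$

Since $\mathbf P[M\ge1]\le\mathbf EM=m(t)\pi$ and $y$ is bounded,

$$\mathbf E[M^4]\lesssim\pi,\qquad \mathbf E[M^4;M\ge2]\lesssim y\pi. \tag{2}$$

Consider a history $h\in\mathcal F$ with $j$ leaves and skeleton $\tau=\tau_\sigma(h)$. Form $h'$ by replacing the leftmost full leaf with three leaves of types $\{A\},\{B\},\{C\}$, arranged as $\sigma$ in a fixed order. Then $\tau_\sigma(h')=\tau$ and $j+2\le|\tau|$. By (F3),

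$$\frac{\mathbf P[h']}{\mathbf P[h]}=\theta^2\cdot\frac12\prod_v\frac{j_v-1}{j_v+1}\cdot\frac{(1-u)^6}{\pi^2},$$

where $v$ ranges over the ancestors of the replaced leaf in $h$. Their sizes $j_v$ are distinct elements of $\{2,\dots,j\}$, so the product is at least

$$\prod_{i=2}^j\frac{i-1}{i+1}=\frac2{j(j+1)}.$$

Consequently $\mathbf P[h]\le\beta|\tau|^2\,\mathbf P[h']$, where

$$\beta=\frac{\pi^2}{\theta^2(1-u)^6}=\frac{(1+y)^2}{(g(t)-1)^2(1-u)^6}\lesssim\kappa^{-2}.$$

Each $h'$ comes from at most $|\tau|$ histories, because the root of the inserted subtree determines $h$. Writing $P^+_\sigma(\tau)=\mathbf P[\mathcal F,\ \tau_\sigma(h)=\tau]$, we obtain

$$P^+_\sigma(\tau)\le\beta|\tau|^3P_\sigma(\tau),$$

and likewise for $\sigma'$. Since $P_\sigma-P_{\sigma'}=P^+_\sigma-P^+_{\sigma'}$, at each $\tau$ we have, with $0/0=0$,

$$\big(\sqrt{P_\sigma}-\sqrt{P_{\sigma'}}\big)^2\le\frac{(P^+_\sigma-P^+_{\sigma'})^2}{P_\sigma+P_{\sigma'}}\le\frac{(P_\sigma^+)^2}{P_\sigma}+\frac{(P_{\sigma'}^+)^2}{P_{\sigma'}}\le\beta|\tau|^3\big(P^+_\sigma+P^+_{\sigma'}\big).$$

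Now sum over $\tau$. We have $|\tau|\le3M$ and $\mathbf P[\mathcal F\mid M]\le Mu^3/\pi$, and $|\tau|\ge4$ forces $M\ge2$. By (2),

$$d_3\le54\beta\frac{u^3}\pi\mathbf E[M^4]\lesssim\frac{p^3}{\kappa^2},\qquad d_4\le54\beta\frac{u^3}\pi\mathbf E[M^4;M\ge2]\lesssim\frac{p^4}\kappa.\qquad\square$$

We now finish the proof of the theorem. Suppose two equally likely hypotheses have squared Hellinger distance $H^2\le1.98$. By Le Cam's inequality [16, Chapter 2], every test based on $k$ samples errs with probability at least

$$\tfrac14(1-H^2/2)^{2k}\ge\tfrac14e^{-K_0kH^2}, \tag{3}$$

where $K_0$ is universal. We apply this to two constructions.

*One gadget.* Put a gadget on one side of the root. On the other side put a single edge of length $\Delta$, at whose end the other $n-3$ species diverge. The triples $\sigma$ and $\sigma'$ give different unrooted species trees. The family survives in the other species with probability $p$, independently of the gadget.

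Reveal whether it survives there, and reveal the skeleton, with one exception. If it does not survive there and $|\tau|\le3$, reveal only the multiset of leaf labels of $\tau$. This still suffices to generate the unrooted gene tree, because there is only one unrooted way to join at most three subtrees. The multiset is the same under both hypotheses. So the revealed data have

$$H^2=p\,d_3+(1-p)\,d_4\lesssim p^4/\kappa ,$$

and (3) gives $k^*\gtrsim\kappa p^{-4}\log(1/\delta)$.

*Many gadgets.* Join $q=\lfloor(n-1)/3\rfloor$ gadgets and the remaining species at time $0$, using a fixed tree of zero-length edges. Choose each gadget's triple by an independent fair coin. Distinct choices give distinct unrooted species trees.

Reveal all skeletons. The $q$ testing problems are independent, so the best probability of solving all of them is the product of the individual best probabilities. By (3),

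$$\tfrac9{10}\le\Big(1-\tfrac14e^{-K_0k^*d_3}\Big)^q .$$

Therefore $e^{K_0k^*d_3}\ge2q$, and $k^*\gtrsim\kappa^2p^{-3}\log n$. Averaging the two lower bounds proves the theorem. $\square$

### 3.3 A matching polynomial-time estimator

**Theorem 2 (Upper bound).** *There are a universal constant $K_1$ and a randomized estimator, given $g$ and $\delta\le 1/10$, with the following property. For all $\lambda,\mu,\Delta$ and every species tree $T$ as in Section 3.1, it returns the unrooted topology of $T$ with probability at least $1-\delta$ whenever*

$$k\ge K_1\,\kappa p^{-4}\log(n/\delta).$$

*Its running time is polynomial in $n$, the size of the input and $\log g$.*

For $p\le0.99$, Theorems 1 and 2 match if $\lambda\ge\mu$, since then $\kappa p=1$. They also match for all rates if $\delta\le1/n$. Evaluating (1) gives the table in Section 1.

The estimator treats two kinds of vertices differently. Call a vertex of $T$ at time $t$ *early* if $g(t)\le2$, and *late* otherwise. At early vertices there are few paralogs, and the counts used by ASTRAL-multi work well. At late vertices we use paralogs as outgroups and estimate *rooted triples*, so the family need not survive in a fourth species.

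Rooting by duplications is an established idea, used for example in STRIDE [5]. Under ILS, repeated samples from a species also carry rooting information [1]. Our conditioning on the copies at a speciation, and our use of positive correlation between sister species, follow [10].

*Proof.* Split the families into $L\asymp\log(n/\delta)$ batches of size $k_0=\lfloor k/L\rfloor$. By the choice of $K_1$, we may assume that $k_0$ is at least a large constant times $\kappa p^{-4}$. We construct tests that, on one batch, either *fire* in support of a quartet or triple, or remain silent.

**Lemma 2.** *Fix points $x_1,\dots,x_j$ of $T$, possibly repeated. Let $\Phi$ count the tuples of copies, one at each $x_i$, whose ancestral tree belongs to a prescribed set. If $N_x$ is the number of copies at a point $x$ at time $t$, then $\mathbf E[\Phi N_x]\le3j\,g(t)\,\mathbf E\Phi$.*

The proof is in the appendix. The product $\Phi N_x$ is again a count of this kind, so the lemma can be iterated. For $\Phi=\mathcal N_{WX|YZ}$, it gives

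$$\mathbf E\Phi^2\le\mathbf E[\Phi N_WN_XN_YN_Z]\le(3g)^4\cdot4\cdot5\cdot6\cdot7\;\mathbf E\Phi\le\Gamma\,\mathbf E\Phi,\qquad\Gamma:=10^5g^4 .$$

Hence the total $S_\Phi$ of $\Phi$ over any fixed number of families satisfies $\operatorname{Var}S_\Phi\le\Gamma\,\mathbf ES_\Phi$, which implies

$$\mathbf E\Big(\sqrt{S_\Phi}-\sqrt{\mathbf ES_\Phi}\Big)^2\le\Gamma. \tag{4}$$

The *count test* for a pair $(\Phi,\Psi)$ fires if the batch totals satisfy $\sqrt{S_\Phi}-\sqrt{S_\Psi}>10\sqrt\Gamma$. Define

$$\operatorname{sep}(\Phi,\Psi)=g^{-4}\big(\sqrt{\mathbf E\Phi}-\sqrt{\mathbf E\Psi}\big)^2 .$$

By (4) and Markov's inequality, the test fires with probability at most $0.08$ if $\mathbf E\Phi\le\mathbf E\Psi$. It fires with probability at least $0.92$ if $\mathbf E\Phi\ge\mathbf E\Psi$ and $k_0\operatorname{sep}(\Phi,\Psi)\ge4\cdot10^7$.

For all ordered choices of distinct species, we run two count tests:

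- the pair $(\mathcal N_{AB|CD},\mathcal N_{AC|BD})$, in support of $AB|CD$;
- the pair $(\mathcal N_{AB|BC},\mathcal N_{AC|CB})$, in support of $AB|C$.

The *pivot* of a triple, or of a balanced quartet $((A,B),(C,D))$, is its most recent common ancestor in $T$. The pivot of a caterpillar $(((A,B),C),D)$ is that of the triple $A,B,C$.

**Lemma 3.** *If the supported statement is false, then $\mathbf E\Phi\le\mathbf E\Psi$. If it is true and its pivot is at time $t$, then $\mathbf E\Phi\ge\mathbf E\Psi$ and, with $m=m(t)$,*

$$\operatorname{sep}\gtrsim\frac{p^4}{m^2g(t)^2}\ \text{ for a quartet},\qquad \operatorname{sep}\gtrsim\frac{p^4\,(g(t)-1)}{m^3g(t)^2}\ \text{ for a triple}.$$

*Proof.* It suffices to treat true statements. Under one of the two false resolutions, $\Phi$ and $\Psi$ exchange roles. Under the other, their means agree, because exchanging two sister species preserves the law of the restricted gene tree.

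We use the following elementary implication, for $\eta,\Lambda\ge0$:

$$\mathbf E\Phi\ge\mathbf E\Psi+\eta\ \text{ and }\ \mathbf E\Psi\le\Lambda\eta\quad\Longrightarrow\quad\big(\sqrt{\mathbf E\Phi}-\sqrt{\mathbf E\Psi}\big)^2\ge\frac\eta{4(\Lambda+1)}. \tag{5}$$

Let $I$ be the number of copies at the pivot $R$, and let $F_i=\mathbf E[(I)_i]$ be its factorial moments. Put $w=m(\Delta-t)$, so that $mw=pg$.

Partition the members of a tuple that lie below $R$ according to their ancestor at $R$. Different ancestors contribute independently. From one ancestor, the mean number of ways to choose a block of $i$ copies in $i$ given distinct species is at least $w^i$. Indeed, the two sides of $R$ are independent, and the counts in two species on the same side have product mean at least $w^2$ by Jensen's inequality. Equality holds if the block has at most one species on each side.

*Case 1: the triple $AB|C$.* A tuple counted by $\Psi$ has topology $ac|c'b$. So $a,b$ lie in different blocks, as do $c,c'$. Exactly one third of the ordered choices of four distinct ancestors give this topology. The only other contributing partitions are $\{ac\}\{c'\}\{b\}$, $\{a\}\{c\}\{c'b\}$ and $\{ac\}\{c'b\}$. With $z=g(t)-1$, (F1) gives

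$$\mathbf E\Psi=w^4\big(\tfrac13F_4+2F_3+F_2\big)=w^4F_2\,(4z^2+6z+1)\le4g(t)^2w^4F_2 . \tag{6}$$

For $\Phi$, the topology is $ab|b'c$. The corresponding partitions contribute at least (6). The partition $\{abc\}\{b'\}$ contributes at least a further $\eta=w^4F_2=2mzw^4$. Now apply (5).

*Case 2: a balanced quartet.* The same enumeration gives (6) for $\mathbf E\Psi$. For $\Phi$, the corresponding partitions contribute at least as much. The partitions $\{abc\}\{d\}$ and $\{abcd\}$ add at least

$$\eta=w^4(F_2+F_1)\ge w^4m\,g(t)\ge m^2w^4.$$

Apply (5) with $\Lambda=4g(t)^2$.

*Case 3: a caterpillar.* Label it $(((A,B),C),D)$, and condition on the process outside the subtree below $R$. Three distinct ancestors of $a,b,c$ contribute equally to all three topologies. With two ancestors, the pair sharing an ancestor is a cherry. With one ancestor, the topology is $ab|cd$. Thus

$$\mathbf E\Psi=w^3\,\mathbf E\big[\big(\tfrac13(I)_3+(I)_2\big)N_D\big],\qquad\mathbf E\Phi\ge\mathbf E\Psi+\eta,\qquad\eta=w^3\,\mathbf E[IN_D].$$

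By Lemma 2, $\mathbf E\Psi\le w^3\mathbf E[I^3N_D]\le54g(t)^2\eta$. Given the number of copies at the root of the quartet, $I$ and $N_D$ are independent, with means proportional to that number. So $\mathbf E[IN_D]\ge\mathbf EI\,\mathbf EN_D=m^2w$, and $\eta\ge m^2w^4$. Apply (5). $\square$

At an early pivot, $m\le g(t)\le2$, so a true quartet has $\operatorname{sep}\gtrsim p^4$. At a late pivot with $m\le2$, we have $g(t)\le\min\{g,2/p\}\le2\kappa$, so a true triple has $\operatorname{sep}\gtrsim p^4/\kappa$. In both cases the count test fires with probability at least $0.92$.

It remains to treat triples with $m>2$, for which we use a local statistic. The *ballot test* in support of $AB|C$ does the following for each $j=0,\dots,\lfloor\log_2g\rfloor$.

1. Keep each leaf from $A,B,C$ independently with probability $2^j/g$, and restrict each gene tree to its kept leaves.
2. Call a set $\{a,b,c\}$, with one leaf from each species, a *ballot* if an edge separates it from the other kept leaves, those other leaves include all three species, and $a$ belongs to its cherry.
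3. Give the ballot sign $+1$ if its cherry is $\{a,b\}$, and $-1$ if it is $\{a,c\}$. Let $V_j$ be the number of ballots in the batch, and let $U_j$ be the sum of their signs.

The test fires if $U_j>\sqrt{2(j+3)V_j}$ for some $j$.

**Lemma 4.** *If $AB|C$ is false, the ballot test fires with probability at most $0.08$. If it is true, its pivot has $m(t)>2$, and $k_0p^5$ exceeds a universal constant, then the test fires with probability at least $0.85$.*

The proof is in the appendix. If $m(t)>2$, then $\lambda>\mu$ and $\kappa p^{-4}=p^{-5}$, so our batches are large enough.

*Accept* a statement if some test supporting it fires in more than half of the batches. There are $O(n^4)$ tests. By Hoeffding's inequality and a union bound, the following all hold with probability at least $1-\delta$:

- no false statement is accepted;
- every true quartet with an early pivot is accepted;
- every true triple with a late pivot is accepted.

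For each set of four species, use its accepted quartet if there is one. Otherwise, considering only triples within this set, find a pair $\{X,Y\}$ such that some $XY|Z$ is accepted and no $XZ|Y$ or $YZ|X$ is accepted. Separate this pair from the other two species.

To see that the second rule is correct, note that it is used only when the pivot is late. For $((A,B),(C,D))$, all four true triples are then accepted, and the qualifying pairs are $\{A,B\}$ and $\{C,D\}$. For $(((A,B),C),D)$, the triple $AB|C$ is accepted, so $\{A,B\}$ qualifies. The only other cherries of true triples are $\{A,C\}$ and $\{B,C\}$, and $AB|C$ disqualifies both.

All quartets of $T$ are thus recovered, and they determine its unrooted topology in polynomial time [3]. Each test is computed by enumerating tuples of at most four leaves, at no more than $1+\log_2 g$ sampling rates. $\square$

### 3.4 Suboptimality of ASTRAL-multi under GDL

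**Theorem 3 (ASTRAL-multi).** *Let $n=4$, and run both ASTRAL methods in exact mode.*

1. *Suppose $p\le0.99$. An estimator that uses only families present in all four species needs $k\gtrsim\kappa^2p^{-4}$ for worst-case error at most $1/10$. This includes ASTRAL-multi and ASTRAL/ONE.*
2. *If $\lambda\le\mu$, ASTRAL-multi has worst-case error at most $1/10$ once $k$ exceeds a universal constant times $\kappa^2p^{-4}$.*
3. *Fix $\lambda>\mu$. Let $\Delta\to\infty$ and $k\to\infty$ with $k=o(e^{(\lambda-\mu)\Delta})$. There are trees of height $\Delta$ on which ASTRAL-multi succeeds with probability at most $1/2+o(1)$.*

*Proof.* For part 1, use the one-gadget construction. It suffices to reveal the skeleton when the family survives in the fourth species, and nothing otherwise. Then $H^2=p\,d_3\lesssim p^4/\kappa^2$, and (3) applies.

For part 2, we have $m(t)\le1$ and $g(t)\le\kappa$. Lemma 3 gives $\operatorname{sep}\gtrsim p^4/\kappa^2$ between the true quartet and each false one. By (4), with probability at least $9/10$, all three totals satisfy $|\sqrt S-\sqrt{\mathbf ES}|<\sqrt{30\Gamma}$. For the stated $k$, the true quartet then has the largest total.

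Part 3 is proved in the appendix. $\square$

## 4 Discussion and Conclusion

These results quantify how far the guarantee of [10] can be improved for ultrametric trees with constant rates. For four species, error probability $1/10$, $p\le0.99$ and $\lambda\le\mu$, the worst-case data requirement of exact ASTRAL-multi can be reduced by a factor of order $\kappa$, and by no more. For $\lambda\ge\mu$, no estimator improves on the order $p^{-5}$. Part of this cost is the wait for a gene copy that survives in three species. The rest arises because paralogs imitate such a copy.

Several limitations remain.

- The bounds are worst-case, and the hard trees have very short internal branches. We have not determined the optimal rate under a prescribed minimum branch length.
- For $\mu>\lambda$, fixed $\delta$ and growing $n$, Theorems 1 and 2 can differ by a factor of order $\min\{\log n,e^{(\mu-\lambda)\Delta}\}$.
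- The lower bound concerns topologies, so it does not cover methods that use gene tree branch lengths. The analysis of the algorithm uses constant rates and ultrametricity, and covers neither ILS nor gene tree estimation error.
- The constants are not optimized. The simulations in [10] have $\lambda=\mu$ and $\lambda\Delta<1$, so $\kappa<2$ and our results predict no practical gain there.

It would be interesting to know whether methods designed for paralogy, such as ASTRAL-Pro [17], benefit in practice from adding quartets with a repeated species.

## A Additional proofs

### A.1 Proof of Lemma 2

The ancestral tree of a tuple is the union of its lines of ancestry back to time $0$, drawn inside $T$. Suppose it has total length $\ell$ and $d$ branch points that are duplications. The expected number of tuples with this ancestral tree has density

$$(2\lambda)^de^{r\ell}$$

with respect to the $d$ duplication times. This is the many-to-few formula (see [6]), and it follows by applying the branching property at the branch points. A segment of length $v$ contributes its mean number $e^{rv}$ of descendants. A duplication contributes its rate $\lambda$, times two ways of assigning the daughters. A speciation contributes $1$.

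Add a copy at $x$ to the tuple. Its line last meets the old ancestral tree at some time $v\le t$, on the line of some member $i\le j$. There are two possibilities.

- It leaves at a duplication. The density is multiplied by $2\lambda e^{r(t-v)}$, whose integral over $v$ is at most $2(g(t)-1)$.
- Otherwise the meeting point lies at the last point shared by the root paths of $x_i$ and $x$ in $T$. This includes the case where one of the lines ends there. The density is multiplied by $e^{r(t-v)}\le\max\{1,m(t)\}\le g(t)$.

Summing over both possibilities and over $i$ gives a factor of at most $3j\,g(t)$. $\square$

### A.2 Proof of Lemma 4

Fix $j$, and write $\rho=2^j/g$, $U=U_j$ and $V=V_j$. Let $R$ be the most recent common ancestor of $A,B,C$, at time $t$. In each family, number the $I$ copies at $R$ and condition on their genealogy. Let $\xi_i$ be the rooted topology of the kept descendants of copy $i$. The $\xi_i$ are independent and identically distributed, and may be empty.

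**The signs are conditionally independent.** One side of the edge defining a ballot is a clade of the rooted restricted gene tree. Both sides contain all three species, so the root of that clade is at or above $R$. Hence the ballot is the union of the entire leaf sets of one, two or three of the $\xi_i$.

A tree containing a ballot has at least six leaves. In such a tree, distinct three-leaf sets cut off by edges are disjoint, by compatibility of splits.

For a ballot that uses two or three of the $\xi_i$, define its *flip* by exchanging the species labels of $b$ and $c$. This reverses its sign. By disjointness, it changes neither the collection of ballots nor any other sign. Flips act on disjoint groups of the independent variables $\xi_i$. Therefore, conditionally on the configuration up to flips, $V$ is fixed and the signs are independent.

A ballot using three of the $\xi_i$ has a fair sign. Let $\nu_S$ be the probability that $\xi_1$ has exactly one leaf in each species of $S$ and no other leaves. A ballot using two of the $\xi_i$ has odds

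$$\nu_{AB}\,\nu_C:\nu_{AC}\,\nu_B$$

in favor of $+1$.

Suppose the true triple is $AB|C$. Let $\gamma_i$ be the probability that a copy at $R$ has $i$ kept descendants in $C$. Let $x_i$ be the corresponding conditional probability for $A$, given the number of descendants at the divergence of $A$ and $B$. The same $x_i$ applies to $B$, independently. By Cauchy–Schwarz,

$$\nu_{AB}\,\nu_C=\gamma_0\gamma_1\,\mathbf E[x_1^2]\,\mathbf E[x_0^2]\ge\gamma_0\gamma_1\,\mathbf E[x_0x_1]^2=\nu_{AC}\,\nu_B .$$

A ballot using one $\xi_i$ has sign $+1$. So all signs have nonnegative conditional mean.

If the true triple is $AC|B$, the same argument gives nonpositive means. If it is $BC|A$, no ballot uses a single $\xi_i$, and all signs are fair by symmetry. In both cases, Hoeffding's inequality [4] bounds the probability of firing by $\sum_{j\ge0}e^{-(j+3)}<0.08$.

**The test has power.** Suppose $AB|C$ is true and $m=m(t)>2$. Put $s=\Delta-t$ and $u=p(s)\ge p$. Since $1\le g(s)\le g$, we can choose $j$ with $1/2<\rho g(s)\le1$. Then

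$$2^j\le g/g(s)=mu/p. \tag{7}$$

The number of kept descendants of one copy at $R$, in one species, has mean $\rho g(s)u\in(u/2,u]$. By (F2), its mean given positivity is at most $2$. So it is positive with probability at least $u/4$, and equals $1$ with probability at least $u/8$.

Fix a set of copies at $R$, and a property of their number of kept descendants in a species. If the property has probability $\alpha$ in each species, then it holds in all three with probability at least $\alpha^3$. This follows from Jensen's inequality for $A,B$, and independence for $C$.

Let $\ell=\lceil g(t)/2\rceil$. Call a family *anchored* if $I\ge2\ell$ and the first $\ell$ copies together have kept descendants in all three species. Since $g(t)\ge m>2$,

$$\mathbf P[I\ge2\ell]\ge p(t)\big(1-1/g(t)\big)^{g(t)+1}\ge p(t)/8 .$$

Also, by (F1),

$$\frac1{p(t)}=1+\frac\mu r\Big(1-\frac1m\Big)\ge\frac12\Big(1+\frac\mu r\Big)\ge\frac1{2u}.$$

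Hence $\ell u\ge mu/(2p(t))\ge1/2$. A family is therefore anchored with probability at least $(1-e^{-1/8})^3\,p(t)/8$.

In an anchored family, each of the next $\ell$ copies independently has exactly one kept descendant in each species with probability at least $(u/8)^3$. Each such copy forms a ballot on its own.

Let $V'$ count the ballots in the batch that use a single $\xi_i$. Apply Chebyshev's inequality first to the binomial number of anchored families, and then to the binomial number of these copies. Both means are large when $k_0p^5$ is large. So, with probability at least $0.95$,

$$V'\gtrsim k_0\,p(t)\,\ell\,u^3\gtrsim k_0mu^3 .$$

Distinct ballots use distinct leaves from $A$, so $\mathbf EV\le k_0mu$. Thus $V\le20k_0mu$ with probability at least $0.95$. When both bounds hold, (7) gives

$$\frac{V'^2}V\gtrsim k_0mu^5\ge2^jk_0p^5 .$$

For a large enough universal lower bound on $k_0p^5$, this implies $V'>2\sqrt{2(j+3)V}$.

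Finally, the $V'$ ballots have sign $+1$, and the other signs are conditionally independent with nonnegative means. By Hoeffding's inequality, $U\ge V'-\sqrt{2(j+3)V}$ with probability at least $1-e^{-3}>0.95$. The test therefore fires with probability at least $0.85$. $\square$

### A.3 Proof of Theorem 3: part 3

Here constants may depend on $\lambda$ and $\mu$. Take a gadget with triple $AB|C$ and $t=\Delta-1$, and put $D$ on the other side of the root. Let $m=m(t)$, so that $k=o(m)$.

In one family, let $A_i,B_i,C_i$ be the numbers of descendants of the $i$th of the $I$ copies at time $t$. These are independent copies of $N_1$. Define $\epsilon(i,j,l)$ to be $+1$ if copies $i,j$ are strictly more closely related to each other than to $l$, which includes $i=j\ne l$. Define it to be $-1$ if the same holds with $j$ and $l$ exchanged, and $0$ otherwise.

The score of $AB|CD$ minus that of $AC|BD$ is $Z+W$, where

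$$Z=\sum_{\text{families}}N_D\sum_{i,j,l}\epsilon(i,j,l)A_iB_jC_l,\qquad W=\sum_{\text{families}}N_D\sum_iA_iB_iC_i .$$

Exchanging all $B_i$ with the $C_i$ shows that $Z$ is symmetric about zero. Also $\mathbf EW=e^{4r}km^2=o(m^3)$. It therefore suffices to prove

$$\mathbf P\big[|Z|\le m^3/8\big]\to0, \tag{8}$$

since then $\mathbf P[Z+W<0]\ge1/2-o(1)$.

Call a family *good* if the following hold:

- $I\ge m$ and $N_D\ge m$;
- the first split of the genealogy of the $I$ copies has a side $J$ with $I/20\le|J|\le I/10$;
- $N_A,N_B\ge m$, and at least $4/5$ of each of these counts descends from outside $J$.

The first condition has probability bounded below by (F1), since $g\ge g(t)\ge m$ and $p(t)\ge p\ge1-\mu/\lambda$. Given the first, the second has probability tending to $1/10$, because the first split is uniform by (F3). Given both, the third has probability tending to $1$ by the law of large numbers, as $\mathbf EN_1>1$. Since $k\to\infty$, some family is good with probability tending to $1$.

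Goodness does not depend on the $C_l$. Take the first good family, and condition on everything except its variables $C_l$ with $l\in J$. For $l\in J$ and $i,j\notin J$, we have $\epsilon(i,j,l)=1$. So the coefficient of $C_l$ in $Z$ is at least

$$\big(2(4/5)^2-1\big)N_AN_BN_D>m^3/4 .$$

We use the Kolmogorov–Rogozin inequality [14]. It states that if each of $q$ independent variables puts mass at most $1-\alpha$ on every interval of a given length, then their sum puts mass $O((\alpha q)^{-1/2})$ on every such interval. Apply it with length $m^3/4$, with $q=|J|\ge m/20$, and with $\alpha=1-\max_i\mathbf P[N_1=i]>0$. This proves (8). $\square$
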